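# A SHORT CONVERGENCE PROOF FOR GLOVER'S ALL-INTEGER ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Statement of the Problem.** Consider the integer program

$$(1)\qquad \text{minimize } wb+b_0\quad\text{subject to } wA\ge c,\quad w\in\mathbb Z^m .$$

Here $w$ is a row vector, and $A=(A^o\ \ I)$ and $c=(c^o\ \ 0)$ have $N$ columns, so the last $m$ constraints say that $w\ge0$. Throughout we make the following assumptions, which are those of Glover [4].

- The entries of $A$, $b$ and $c$ are integers.
- Each row of $(-b\ \ A)$ is lexicographically negative.
- Problem (1) has a feasible solution.

The feasible set need not be bounded.

The main result of [4], stated there as Lemmas 9 and 10, is that Glover's algorithm then stops with an optimal solution, provided that no violated constraint is neglected forever. The proof runs through a chain of equivalent integer programs and refers to Gomory [5] for termination. We give a direct proof that uses no result from either paper. It covers all the choices left open by the general form of the algorithm, including the optional row additions and the Gaussian head start.

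**Tools of the Proof.**

1. *One identity.* The bottom row of the table always equals the row of a fixed feasible solution plus a nonnegative integer combination of the upper rows. This shows that the steps can be carried out, that bound escalation ends, and that the answer is optimal.

2. *One extremal choice.* Replace all positive entries of every bottom row by 1, and take the lexicographically greatest result. The row it came from cannot show a violated constraint. This gives termination.

Sections I and II define the algorithm, Section III states the results, and Section IV shows that the proviso on neglected constraints is needed. The proofs are collected in Appendix I, and earlier work is discussed in Appendix II.

## I. The Table and Its Row Operations.

We write $\preceq$ for the lexicographic order and $\le$ for the componentwise order. The table has upper rows $p_1,\dots,p_m$, a bottom row $v$, and columns numbered $0,\dots,N$. Initially the $p_i$ are the rows of $(-b\ \ A)$, and $v=(b_0\ \ c)$.

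A column $j\ge1$ is *violated* if $v_j>0$. It is a *bounding column led by $s$* if $p_{sj}$ is the only positive number among $p_{1j},\dots,p_{mj}$.

Two operations, Glover's elemental transformations, act on the upper rows. In both, $r\ne s$.

*Subtraction.* If $p_r\preceq p_s$, replace $p_r$ by $p_r-p_s$.

*Addition.* If some bounding column $j$ led by $s$ has $v_j\ge0$ and $-p_{rj}\ge p_{sj}$, replace $p_r$ by $p_r+p_s$.

## II. Bounding Forms and the Algorithm.

A *bounding form* is a set $J$ of bounding columns, at least one of them violated. It is used in two operations on the bottom row.

*Escalation.* Take a violated column $j\in J$, led by $s$, and subtract $\lceil v_j/p_{sj}\rceil\,p_s$ from $v$.

*Head start.* Choose columns of $J$ with distinct leaders, label each by its leader, and let $K$ be the set of these leaders. Copy the entries of these columns in the rows of $K$ into a square matrix $(e_{ik})$, and append their bottom entries as a row $(h_k)$. On this copy, repeat the following while some index $s\in K$ not yet used has $h_s>0$:

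> Divide column $s$ by $e_{ss}$. Then, for each $k\ne s$, add $-e_{sk}$ times column $s$ to column $k$.

Finally subtract $\lceil h_k\rceil\,p_k$ from $v$ for each $k$ with $h_k>0$.

**The Algorithm.**

1. If no column is violated, stop and output the negative of the last $m$ entries of $v$.

2. Make finitely many subtractions and additions so as to obtain a bounding form $J$.

3. Make a head start if desired. Then escalate, in any order, until no column of $J$ is violated. Return to 1.

Glover takes $J$ to be the set of all bounding columns, takes $K$ maximal, and copies the changes of step 3 into the full bottom row only when that step ends. Thus every run of his algorithm is a run of the one above.

## III. The Basic Identity and Convergence.

For $w\in\mathbb Z^m$ put

$$y(w)=(wb+b_0\ \ \ c-wA).$$

This is $v-\sum_i w_ip_i$, computed in the initial table. The vector $w$ is feasible exactly when $y(w)_j\le0$ for all $j\ge1$.

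Two facts can be read off from the four operations.

- The upper rows remain $\preceq0$, so $v$ never decreases lexicographically.
- The upper rows remain integer combinations of the initial upper rows, so $v=y(w)$ for some $w\in\mathbb Z^m$. The last $m$ entries of $v$ are then $-w$.

**Lemma 1.** *Fix a feasible solution $w^*$ of (1). At every moment of a run there are nonnegative integers $z_1,\dots,z_m$ such that*

$$(2)\qquad v=y(w^*)+\sum_i z_ip_i .$$

*In particular, $v\preceq y(w^*)$. The $z_i$ can be chosen so that each escalation lowers their sum. Every divisor $e_{ss}$ met in a head start is positive.*

**Lemma 2.** *Any violated column can be made a bounding column by finitely many subtractions, so step 2 is always possible. Step 3 always ends.*

Call a run *fair* if every column found violated in step 1 later either belongs to $J$ or ceases to be violated. This is the condition of [4, Lemma 10].

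**Theorem** (Glover). *Let (1) be feasible, with $A,b,c$ integral and the rows of $(-b\ \ A)$ lexicographically negative. Then every fair run stops after finitely many operations, and its output is an optimal solution of (1).*

The proof also identifies the output as the feasible $w$ for which $y(w)$ is lexicographically least. All fair runs therefore give the same answer.

## IV. Rules of Choice and an Example.

Fair runs exist: by Lemma 2, we may pass through the columns cyclically and let each execution of step 2 put the next violated column into $J$.

Fairness cannot be dropped. Consider the problem

$$\begin{aligned}\text{minimize }\ & w_3+w_4\\ \text{subject to }\ & -w_1-w_2\ge0,\qquad w_1-w_2+w_3+w_4\ge1,\qquad -w_1+w_2\ge0,\qquad w\ge0,\end{aligned}$$

which has the optimal solution $(0,0,1,0)$. Columns 0 to 3 of its table are the case $t=0$ of

$$\begin{array}{c|r|rrr}
p_1&0&-1&1&-1\\
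p_2&0&-1&-1&1\\
p_3&-1&t&1&0\\
p_4&-1&t&1&0\\ \hline
v&0&t&1&0
\end{array}$$

Subtract $p_1$ from $p_3$ and $p_4$, and escalate on column 2. Then subtract $p_2$ from $p_3$ and $p_4$, and escalate on column 3. The same array returns with $t+2$ in place of $t$.

Column 1 never becomes a bounding column, and the columns for $w\ge0$ are never violated. The run therefore continues forever, even if $J$ always contains every bounding column.

## APPENDIX I

**Proof of Lemma 1.** Initially (2) holds with $z=w^*$. Suppose that it holds before some operation. Since $w^*$ is feasible, it gives

$$(3)\qquad \sum_i z_ip_{ij}\ge v_j\qquad(j=1,\dots,N).$$

In each case below, the stated change of $z$ preserves (2) and integrality. We need only check that $z$ stays nonnegative.

*Subtraction.* Replace $z_s$ by $z_s+z_r$.

*Addition.* Replace $z_s$ by $z_s-z_r$. This is nonnegative, because (3) gives $z_sp_{sj}\ge v_j-z_rp_{rj}\ge z_rp_{sj}$.

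*Escalation.* Lower $z_s$ by the positive integer $\lceil v_j/p_{sj}\rceil$. The result is nonnegative, because (3) gives $z_sp_{sj}\ge v_j$.

*Head start.* Lower $z_k$ by $\lceil h_k\rceil$ wherever the final $h_k$ is positive. We must show that $z_k\ge h_k$ for these $k$. By (3), each column $k$ of the copy initially satisfies

$$(4)\qquad \sum_{i\in K}z_ie_{ik}\ge h_k,\qquad e_{ik}\le0\ \text{ for } i\ne k,$$

since the rows outside $K$ contribute nonpositive terms. While (4) holds we have $z_ke_{kk}\ge h_k$, so $h_s>0$ forces $e_{ss}>0$. A step therefore divides column $s$ by a positive number and adds a nonnegative multiple of it to each other column $k$. This makes $e_{sk}$ zero and increases no $e_{ik}$ with $i\ne s$, so (4) persists.

At the end, each $k$ with $h_k>0$ has been used. Its entry $e_{kk}$ was then made 1 and has not increased since. Hence $z_k\ge z_ke_{kk}\ge h_k$. ∎

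**Proof of Lemma 2.** Let column $j$ be violated. While two upper rows have positive entries in it, subtract the lexicographically greater from the other. The sum of the positive $p_{ij}$ falls each time, so we reach a table in which at most one of them is positive. At least one is positive, by (3) and $v_j>0$.

Step 3 ends because each escalation lowers the nonnegative integer $\sum_i z_i$. ∎

**Proof of the Theorem.** Suppose that a fair run never stops. Then every bottom row of the run has a violated column. On the other hand, no column stays violated forever, because the run is fair and step 3 ends with no column of $J$ violated.

No instruction depends on $b_0$, so we may take $b_0=-w^*b$ for some feasible $w^*$. Every bottom row $v$ is then integral, and $v_0\le0$ by Lemma 1. Define $\bar v$ by

$$\bar v_k=\min(v_k,1)\qquad(k=0,\dots,N).$$

Choose a bottom row $v$ of the run for which $\bar v$ is lexicographically greatest. One exists because the entries of these vectors are integers not exceeding 1, and so can be maximized one after another.

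Let $v_j$ be the first positive entry of $v$. Then $j\ge1$, so some later bottom row $u$ has $u_j\le0$. Since $u\succeq v$ but $u_j<v_j$, the two rows first differ at an index $k<j$, and there $u_k>v_k$. As $v_k\le0$, we also have $\bar u_k>\bar v_k$. Thus $\bar u\succ\bar v$, a contradiction.

So the run stops. Its last bottom row is $y(w)$, where $w$ is the output, and $w$ is feasible because no column is violated. By Lemma 1, $y(w)\preceq y(w^*)$ for every feasible $w^*$. Comparing the entries in column 0 gives $wb\le w^*b$. ∎

## APPENDIX II

### The Proofs of Glover and Gomory: What Is Kept and What Is Removed

The algorithm and the theorem are Glover's. The only earlier proof of the theorem known to us is that of [4], completed by [5], and several of its ingredients remain here. Our $z_i$ are Glover's transformed variables, evaluated at one feasible point. The sign checks in Lemma 1 come from his proofs of Lemmas 3, 5 and 7, and the subtraction argument in Lemma 2 is that of his Lemma 4. The use of a lexicographically monotone row is Gomory's.

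The proof is simpler in three respects.

First, there is only one integer program. Glover proves that row transformations and translations yield equivalent problems (his Lemmas 1 and 8). He then composes all the changes of variables to recover the solution (his Lemma 9). Identity (2) replaces these three lemmas, and no inverse transformation or back substitution appears.

Second, the head start is just one case in the proof of (2). Glover treats it together with the existence, uniqueness and maximality of a submatrix with nonnegative inverse (his Lemma 6). Convergence needs none of these properties. We neither use nor reprove that lemma, nor his Lemma 2 on generating transformations from elemental ones, which is also no part of the convergence theorem.

Third, termination is proved here, by comparing two rows. Gomory's argument, in its usual form, is an induction along the columns. Once the earlier entries have become constant, the next is monotone. The selection rule keeps it from crossing to the infeasible side, so it too becomes constant. When all entries have settled, strict lexicographic progress is contradicted. Truncation at 1 replaces this succession of limiting arguments by one extremal choice, and it needs only weak monotonicity. Proving termination under fairness by means of a well-founded order is itself a standard idea in program verification [1, 3].

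Later finiteness proofs for lexicographic cutting-plane methods include those of He and Lee [6], Conforti, De Santis, Di Summa and Rinaldi [2], and Lee [7]. They concern other algorithms and assume a bounded relaxation. The very short argument of [2] observes that a bounded set contains no infinite lexicographically increasing sequence of integer points. That observation does not suffice here, because the points $w$ visited by Glover's algorithm need not lie in the relaxation. Indeed, the unbounded run of Section IV is unaffected if the constraints $w_3,w_4\le1$ are appended, although the relaxation is then bounded.
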